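# Telling the Oasis from the Mirage: The Label Complexity of Evaluating Entity Resolution with a Fallible Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-efficient evaluation of entity resolution (ER) treats the annotator's answers as the truth. Under extreme class imbalance, however, even a very accurate annotator reports more false matches than true ones. This paper determines, up to logarithmic factors, the number of labels needed to estimate the *true* F-measure when annotation errors are persistent and have unknown, pair-dependent probabilities. Suppose that the class imbalance is $k$, the false-match rate is at most $\eta$, and few matches lie in very small entities. Then accuracy $\varepsilon$ costs $\tilde\Theta\big((k+\eta^2k^2)/\varepsilon^2\big)$ labels. Noise is therefore essentially free up to $\eta\approx1/\sqrt k$, and no further. The upper bound is attained by ANCHOR, an importance sampler that verifies matches through transitivity. The lower bound holds for every adaptive procedure, even one that knows the error probabilities exactly.

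## 1 Introduction

The ambiguous record pairs that mislead an ER system also mislead its annotators, and asking about such a pair again tends to produce the same answer. Class imbalance magnifies these mistakes. If one pair in 3000 is a match and the annotator accepts 1% of non-matches, then a perfect system receives an F-measure of about 0.06.

Marchant and Rubinstein [1] posed the problem of label-efficient ER evaluation and proposed the adaptive importance sampler OASIS. Their oracle may be noisy, but the F-measure they estimate is defined by the noisy labels. An evaluator who wants the true F-measure has three obvious options. (i) Ignore the noise, which is safe only when $\eta\lesssim\varepsilon/k$. (ii) Subtract the expected number of false matches, which requires knowing their rate to within $\varepsilon/k$ and takes order $(k+\eta k^2)/\varepsilon^2$ labels. (iii) Label all pairs in a subsample of records and cluster it, as in [6], which takes about $k^2/\varepsilon^2$ labels.

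We show that transitivity *squares* the effective noise rate, and that no procedure can gain more. At $\eta=k^{-1/2}$, false matches may outnumber true ones by a factor of $\sqrt k$. Evaluation nevertheless costs the same as with a perfect oracle, up to logarithms.

**Contributions.**

1) The ANCHOR algorithm, which estimates the true F-measure from $\tilde O((k+\eta^2k^2)/\varepsilon^2)$ labels given only an upper bound on the noise (Theorem 1);

2) A bound on the *small* advantage that adaptive queries can gain against one hidden entity, valid at every noise level (Theorem 2); and

3) A matching lower bound for all evaluation procedures, which establishes the threshold $\eta\approx k^{-1/2}$ (Theorems 3 and 4).

## 2 Background

### 2.1 Entity resolution

**Definition 1 (ER problem).** A database of $n$ records is partitioned into unknown *entities*. Let $\mathcal Z$ be the set of all $N=\binom n2$ record pairs, and let $\mathcal R\subseteq\mathcal Z$ be the *matches*, that is, the pairs within an entity. An ER system outputs a prediction $\hat{\mathcal R}\subseteq\mathcal Z$, possibly with similarity scores.

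This covers deduplication and multi-source ER. The prediction need not be transitive.

### 2.2 Evaluation measures

For $\alpha\in[0,1]$, the pairwise F-measure is

$$F_\alpha=\frac{|\mathcal R\cap\hat{\mathcal R}|/N}{\Delta},\qquad\text{where}\quad\Delta=\frac{\alpha|\hat{\mathcal R}|+(1-\alpha)|\mathcal R|}{N}.$$

Recall, balanced F-measure and precision correspond to $\alpha=0,\frac12,1$. We measure class imbalance by a number $k\ge1/\Delta$. For $\alpha>0$, the known quantity $N/(\alpha|\hat{\mathcal R}|)$ is always a valid choice.

## 3 Problem formulation

Throughout, $k\ge16$, $0<\varepsilon\le1/10$ and $0\le\eta\le1/10$. Put

$$r=\lceil C_0\ln(k/\varepsilon)\rceil,\qquad x=2r,$$

where $C_0$ is a sufficiently large absolute constant. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(k/\varepsilon)$.

**Definition 2 (Fallible oracle).** Each pair $z$ has a label $y_z\in\{0,1\}$, drawn once and independently of all other labels. The probability that $y_z=1$ is at least $9/10$ for a match and at most $\eta$ for a non-match. These probabilities are otherwise arbitrary and unknown. Every query of $z$ returns $y_z$.

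**Definition 3 (Efficient evaluation problem).** An instance is *admissible* if $\Delta\ge1/k$ and the entities with at most $x$ records together contain at most $\varepsilon\Delta N/10$ matches. A procedure receives $\hat{\mathcal R}$, the scores and $(\alpha,k,\varepsilon,\eta)$, and queries the oracle adaptively. The *label complexity* $Q^\star(k,\varepsilon,\eta)$ is the least query budget with which some procedure achieves

$$\Pr\big[|\hat F_\alpha-F_\alpha|\le\varepsilon\big]\ge3/4$$

on every admissible instance, of any size $n$.

**Remark 1.** The condition on small entities holds automatically if $n>10xk/\varepsilon+1$. It also holds if every entity is a singleton or has more than $x$ records.

Some such condition is necessary. Among $\nu$ singletons with Bernoulli($\eta$) labels, turn one random pair into a match labelled 1. The $\chi^2$-divergence between the two complete label arrays is $(1/\eta-1)/\binom\nu2$, so their total variation distance is $O(1/(\nu\sqrt\eta))$. Repeating this hides $\Omega(\sqrt\eta\,n)$ matches from an evaluator who labels everything. Hence, when entities have at most two records and $\alpha<1$, no budget guarantees error $o(\sqrt\eta)$.

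**Challenge: False matches look like true ones.** Missed matches may lie anywhere in the pool, so the whole pool must be explored. Most positive labels found there are false. Reweighting cannot identify which ones.

**Approach: Verification within a shortlist.** The records that the oracle links to a fixed *anchor* record include most of its entity, but only about an $\eta$ fraction of the others. Comparing the shortlisted records with each other costs an $\eta^2$ fraction of comparing all records. The true matches stand out because they also match one another.

We use Hoeffding's inequality and the following bound. If $X$ is a sum of independent Bernoulli variables with $\mathrm E X\le\mu$, then $\mathrm Ee^X\le e^{2\mu}$, so

$$\Pr[X\ge2\mu+z]\le e^{-z}.\tag{1}$$

## 4 A New Algorithm: ANCHOR

We first recover entities within a fully labelled set (Section 4.1), then use this to find an anchor's matches (Section 4.2). Section 4.3 selects the instrumental distribution, and Section 4.4 assembles the estimator. Below, $c>0$ is a sufficiently small absolute constant.

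### 4.1 Recovering entities from a shortlist

Suppose all pairs in a set $U$ of records have been labelled. A *part* is the intersection of $U$ with an entity. Call $D\subseteq U$ *dense* if $|D|\ge r$ and every member has label 1 with at least $7/8$ of the other members. The *groups* of $U$ are obtained by repeatedly removing a largest dense set.

**Lemma 1.** *For a fixed $U$ with $|U|\le m$, the groups are exactly the parts of size at least $r$, except with probability $O(m^2e^{-cr})$.*

*Proof.* Consider two events:

- For every part $C$ with $|C|\ge r/2$ and every $u\in U$, at most $1/8$ of the labels between $u$ and $C\setminus\{u\}$ are wrong.
- Within every $D\subseteq U$ with $|D|\ge r$, at most $1/8$ of the labels are wrong.

By Hoeffding's inequality, their failure probabilities are at most $m^2e^{-cr}$ and $\min\{1,\sum_{d\ge r}m^de^{-cd^2}\}$. Both are $O(m^2e^{-cr})$. Assume both events hold, so that every part of size at least $r$ is dense.

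Let $D$ be a largest dense set. At least $3/4$ of its pairs match, so some part $C$ has $|C\cap D|\ge3|D|/4$. Maximality gives $|C|\le|D|$. A record in $D\setminus C$ would have at most $|C|/8+|D|/4\le3|D|/8$ positive labels within $D$, contradicting density. Thus $D=C$. Remove it and repeat. ∎

### 4.2 Finding the matches of an anchor

**Algorithm 1: Probe$(v,W)$**, for an anchor $v$ and a set $W$ of $m$ other records.

1. Query $\{v,u\}$ for every $u\in W$. Place $u$ in the shortlist $U$ if its label is 1, and otherwise place it there independently with probability $4\eta$.
2. If $|U|>10\eta m+2x$, return $\emptyset$.
3. Query all pairs in $U$ and compute the groups.
4. Choose a group $C$ in which a majority have label 1 with $v$. If there is none, return $\emptyset$.
5. Query each record of $W\setminus U$ against $r$ fixed members of $C$. Return $C$ together with the records that receive a majority of 1s.

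The randomly added records in Step 1 expose any large foreign entity that enters the shortlist through false matches. For $m\ge x$, a probe uses $O(xm+\eta^2m^2)$ labels.

**Lemma 2.** *Let $M$ be the set of matches of $v$ in $W$. Except with probability $O(m^2e^{-cr})$, Probe returns either $M$ or $\emptyset$, and it returns $M$ if $|M|=x$.*

*Proof.* The shortlist is independent of the labels within $W$, so Lemma 1 applies.

Given $U$, the labels between $v$ and $U$ are independent. Each equals 1 with probability at least $9/10$ for a match, and at most $1/(1+4(1-\eta))<1/4$ for a non-match. Hoeffding's inequality therefore shows that the majority test in Step 4 is correct for every part of size at least $r$. Step 5 uses labels independent of Steps 1–4, so all its votes are likewise correct.

Finally, suppose $|M|=x=2r$. Except with probability $O(e^{-cr})$, at least $r$ matches are shortlisted and, by (1), at most $10\eta m+x$ non-matches are. Then neither Step 2 nor Step 4 returns $\emptyset$. ∎

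### 4.3 Choosing the instrumental distribution

The right size of $W$ depends on the unknown size of the anchor's entity, so we sample it. Let $m_{\max}=\min\{n-1,\lceil10xk/\varepsilon\rceil\}$ and

$$q(m)=\frac1{\Gamma\,m(m-1)(m+k)},\qquad x\le m\le m_{\max},$$

where $\Gamma$ is the normalising constant. We may assume $n>x$, since otherwise admissibility gives $F_\alpha\le\varepsilon/10$.

A *trial* draws a uniform anchor $v$, a size $m\sim q$, and a uniform $m$-set $W$ of other records. If $W$ contains exactly $x$ matches of $v$, the trial has weight

$$w=x(x-1)\,\Gamma\,(m+k),$$

and $\phi$ denotes the fraction of these $x$ matching pairs that lie in $\hat{\mathcal R}$. Otherwise $w=\phi=0$.

### 4.4 Assembling the estimator

**Algorithm 2: ANCHOR.**

1. Draw $T=\lceil10^4x^3\Gamma k^2/\varepsilon^2\rceil$ independent trials.
2. Compute each $(w_i,\phi_i)$, treating the output of Probe as the set of matches.
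3. Return
$$\hat F_\alpha=\frac{\frac1T\sum_iw_i\phi_i}{\alpha|\hat{\mathcal R}|/N+(1-\alpha)\frac1T\sum_iw_i},$$
or 0 if the denominator vanishes.

Given $k$, the queries do not depend on $\hat{\mathcal R}$. The same labels can therefore be used to evaluate other systems.

## 5 Accuracy and cost of ANCHOR

**Lemma 3.** *On an admissible instance, $w\phi$ and $(1-\alpha)w$ estimate $|\mathcal R\cap\hat{\mathcal R}|/N$ and $(1-\alpha)|\mathcal R|/N$ respectively. Each has absolute bias at most $\varepsilon\Delta/5$ and variance at most $2x^3\Gamma k^2\Delta^2$.*

*Proof.* Fix an anchor $v$ with $d\ge x$ matches, and let $p_v=d/(n-1)$. Order the other records at random, take $W$ to be the first $m$, and let $J$ be the position of the $x$-th match. By symmetry,

$$\Pr[W\text{ has exactly }x\text{ matches}]=\frac mx\Pr[J=m].$$

Given $J$, the first record is a match with probability $(x-1)/(J-1)$. This ratio therefore has mean $p_v$, as in inverse sampling [12]. Summing over $m$ gives

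$$\mathrm E[w\mid v]=\mathrm E\Big[\frac{x-1}{J-1}\,\mathbf 1\{J\le m_{\max}\}\Big]\in\Big[p_v-\frac{\varepsilon}{10k},\ p_v\Big],$$

$$\mathrm E[w^2\mid v]\le x(x-1)\Gamma\;\mathrm E\Big[(J+k)\frac{x-1}{J-1}\Big]\le x^2\Gamma(x+kp_v).$$

Let $\phi_v$ be the fraction of $v$'s matches that are predicted. Given $v$, $m$ and $w>0$, the $x$ sampled matches form a uniform subset, so $\phi$ has mean $\phi_v$. Hence $\mathrm E[w\phi\mid v]=\phi_v\mathrm E[w\mid v]$ and $\mathrm E[(w\phi)^2\mid v]\le\phi_v\mathrm E[w^2\mid v]$.

Now average over $v$. The means of $p_v\phi_v$ and $(1-\alpha)p_v$ are the two targets, and both are at most $\Delta$. Anchors with fewer than $x$ matches have $w=0$, which contributes bias at most $\varepsilon\Delta/10$ by admissibility. Truncation contributes at most $\varepsilon/(10k)\le\varepsilon\Delta/10$. Both second moments are at most $x^2\Gamma(x+k\Delta)\le2x^3\Gamma k^2\Delta^2$, since $k\Delta\ge1$. ∎

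**Theorem 1.** *For every $\alpha\in[0,1]$,*

$$Q^\star(k,\varepsilon,\eta)=O\Big(\frac{k+\eta^2k^2}{\varepsilon^2}\ln^5\frac k\varepsilon\Big).$$

*Proof.* The true values $(w_i,\phi_i)$ depend only on the sampling, so they are independent across trials. By Lemma 3 and Chebyshev's inequality, with probability at least $0.96$ they estimate both the numerator and denominator of $F_\alpha$ to within $0.3\varepsilon\Delta$. Their ratio then has error at most $0.6\varepsilon/(1-0.3\varepsilon)\le\varepsilon$.

We have $1/(x^2(x+k))\le\Gamma\le1/((x-1)k)$. Thus $T=O(x^3\Gamma k^2/\varepsilon^2)=O(x^2k/\varepsilon^2)$. By Lemma 2 and a union bound, all computed values equal the true ones, except with probability $O(Tm_{\max}^2e^{-cr})$. This is below $0.01$ for large $C_0$. The union bound remains valid when different probes share labels.

The expected number of labels is at most

$$T\sum_mq(m)\,O(xm+\eta^2m^2)=O\Big(\frac{x^3k^2}{\varepsilon^2}\Big(\frac xk+\eta^2\Big)\ln m_{\max}\Big).$$

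Stopping at ten times this bound adds at most $0.1$ to the failure probability. ∎

## 6 Optimality of ANCHOR

To fool an evaluator, we hide order $k/\varepsilon$ small entities among the false matches and add them one at a time. It is not enough that each entity is unlikely to be detected. The advantage against each must be of order $\varepsilon/k$, so that the advantages can be summed. Section 6.1 proves such a bound, and Section 6.2 applies it to the F-measure.

### 6.1 A single hidden entity

Take $\nu$ records and an integer $3\le s\le\nu$. Under $P_0$, all labels are independent Bernoulli($\eta$), with $\eta>0$. Under $P_1$, a uniformly random $s$-set additionally has all its internal labels set to 1. Put

$$\rho=s/\nu,\qquad\Lambda=60s^3\ln\nu,\qquad\delta=\frac1{1000\Lambda},\qquad\theta=\delta\eta.$$

**Theorem 2.** *For any adaptive algorithm making $Q\le(\theta/\rho)^2$ queries, the transcripts under $P_0$ and $P_1$ have total variation distance at most $\rho/10$.*

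The idea is that localising one hidden record costs a factor $\theta$ in probability, while using that record enriches a shortlist by only $1/\eta$. The lemmas below make this accounting rigorous.

**Parameters.** Let $V$ be the least positive integer with $(2\theta)^V\le\rho/100$, and let $L=V-1$. The two experiments can be coupled until a hidden pair is queried, so their distance is at most $Q\rho^2\le\theta^2$. This proves the theorem if $V\le2$. We henceforth assume $L\ge2$. Minimality of $V$ gives $\rho\eta^{-L}<100(2\delta)^L$, and hence

$$\Lambda\rho\eta^{-L}\le1.\tag{2}$$

**Likelihood weights.** We may assume that the algorithm is deterministic and queries distinct pairs $e_1,\dots,e_Q$, with labels $y_1,\dots,y_Q$. All probabilities below are under $P_0$. A random time is *predictable* if the event that it is at most $t$ is determined by $y_1,\dots,y_{t-1}$.

Let $G_t$ be the graph with edges $e_1,\dots,e_t$, whatever their labels. Let $g_t(A)$ count its edges within $A$. Write $\pi$ for the uniform law on $s$-sets $S$, so that $\pi\{S\supseteq A\}\le\rho^{|A|}$. Define

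$$w_t^A(S)=\prod_{i\le t:\ e_i\subseteq S,\ e_i\not\subseteq A}\frac{y_i}\eta,\qquad w_t=w_t^\emptyset.$$

The likelihood ratio of $P_1$ to $P_0$ is $\mathcal L=\sum_S\pi(S)w_Q(S)$.

**Cohorts.** A *cohort with root $A$* is a rule under which sets $S\supseteq A$ enter and exit at predictable times $t_{\rm in}(S)\le t_{\rm out}(S)\le Q+1$. Some sets may never enter. A set is *active* when $t_{\rm in}\le t<t_{\rm out}$. Summing over the sets that enter, put

$$\mathrm{In}=\sum\pi(S)\,w^A_{t_{\rm in}-1}(S),\qquad\mathrm{Out}=\sum\pi(S)\,w^A_{t_{\rm out}-1}(S).$$

The *load* at time $t$ is zero if $e_t\subseteq A$. Otherwise it is $\eta^{-1}\sum\pi(S)w^A_{t-1}(S)$, summed over active sets $S\supseteq e_t$.

**Lemma 4.** *For fixed $J,u>0$, the probability that all loads are at most $J$ and yet $\mathrm{Out}>2\,\mathrm{In}+2s^2uJ$ is at most $e^{-u}$.*

*Proof.* Whenever an active set's weight is multiplied by $y_t/\eta$, discount it also by $\lambda=1-s^{-2}$. Each set is discounted at most $s^2/2$ times, so it retains at least half its weight.

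Let $\Psi_t$ be the total discounted mass, frozen at exit, minus the mass that has entered. Its increments are $a_t(\lambda y_t/\eta-1)$, where $a_t$ is predictable and at most $\eta$ times the load. Stop before the first load exceeding $J$.

Put $b=1/(s^2J)$ and $z=ba_t/\eta\le s^{-2}$. Then $e^{\lambda z}-1\le\lambda z(1+z)\le z$, so

$$\mathrm E\big[e^{b(\Psi_t-\Psi_{t-1})}\mid y_1,\dots,y_{t-1}\big]\le\exp\big(-\eta z+\eta(e^{\lambda z}-1)\big)\le1.$$

Markov's inequality gives $\Pr[\Psi_Q>s^2uJ]\le e^{-u}$. If the process was not stopped, $\mathrm{Out}\le2(\mathrm{In}+\Psi_Q)$. ∎

Call $S\supseteq A$ *$(A,f)$-sparse at time $t$* if

$$g_t(A')-g_t(A)\le f+L(|A'\setminus A|-1)\quad\text{whenever }A\subsetneq A'\subseteq S.$$

Sparsity at time $t$ implies sparsity at all earlier times.

**Lemma 5.** *Fix at most $\nu^{3s}$ cohorts. Suppose each has a root $A$ and an integer $f\ge0$ such that its sets are $(A,f)$-sparse whenever active. With probability at least $1-\nu^{-6s}$, each cohort satisfies*

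$$\mathrm{Out}\le2\,\mathrm{In}+\Lambda\rho^{|A|+1}\eta^{-f},\tag{3}$$

*and for all $A$, all $t$ and all integers $f\ge L$,*

$$\sum_{S\ (A,f)\text{-sparse at }t}\pi(S)\,w_t^A(S)\le3\rho^{|A|}\eta^{L-f}.\tag{4}$$

*Proof.* For each $|A|\le s$, $t\le Q$ and $L\le f\le L+s^2$, add an auxiliary cohort. In it, every $S\supseteq A$ enters at time 1 and exits when $(A,f)$-sparsity first fails, or at time $t+1$ if that is earlier. Larger values of $f$ need no cohort, because sparsity is already vacuous.

There are now at most $\nu^{4s}$ cohorts. Apply Lemma 4 to each with $u=10s\ln\nu$ and $J=3\rho^{|A|+1}\eta^{-f}$. Outside an event of probability $\nu^{-6s}$, every cohort whose loads are at most its $J$ satisfies (3).

We bound the loads and prove (4) by downward induction on $|A|$. For $|A|>s$ the sums are empty.

Consider a nonzero load at time $t$. Put $A'=A\cup e_t$, $j=|A'\setminus A|$ and $d=g_t(A')-g_t(A)$. Sparsity gives $f':=f+Lj-d\ge L$. It also shows that every active $S\supseteq A'$ is $(A',f')$-sparse. Moreover, $\eta^{-1}w^A_{t-1}(S)\le\eta^{-d}w^{A'}_{t-1}(S)$. By (4) for $A'$, the load is at most

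$$\eta^{-d}\cdot3\rho^{|A|+j}\eta^{L-f'}=J(\rho\eta^{-L})^{j-1}\le J.$$

Thus (3) holds at root $A$. For the auxiliary cohorts, $\mathrm{In}\le\rho^{|A|}$ and Out dominates the left side of (4). So (3) and (2) give (4). ∎

It remains to discard each set before it becomes dense.

**Lemma 6.** *There are predictable times $\tau(S)\le Q+1$ such that:*

*(i) if $t<\tau(S)$ and $e_t\subseteq S$, then $S$ is $(e_t,L)$-sparse at time $t$;*

*(ii) with probability at least $1-\rho/200$, the discarded mass $D=\sum_{\tau(S)\le Q}\pi(S)w_{\tau-1}(S)$ is at most $0.07\rho$.*

The proof is in the appendix.

*Proof of Theorem 2.* Let $b_t=\sum\pi(S)w_{t-1}(S)$, summed over $S\supseteq e_t$ with $t<\tau(S)$. Telescoping the weights gives

$$\mathcal L\ge\sum_S\pi(S)w_{\tau-1}(S)-D=1+\sum_tb_t(y_t/\eta-1)-D.$$

By Lemma 6 and (4), except with probability $\rho/100$ we have $D\le0.07\rho$ and $b_t\le3\rho^2$ for all $t$. The martingale sum

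$$Z=\sum_tb_t\mathbf 1\{b_t\le3\rho^2\}(y_t/\eta-1)$$

has $\mathrm EZ^2\le9Q\rho^4/\eta\le9\delta^2\rho^2$. The total variation distance is therefore

$$\mathrm E(1-\mathcal L)_+\le\rho/100+3\delta\rho+0.07\rho\le\rho/10.\qquad∎$$

### 6.2 The F-measure

**Theorem 3.** *For each $\alpha<1$ there are $c_\alpha,\varepsilon_\alpha>0$ such that, for $\varepsilon\le\varepsilon_\alpha$,*

$$Q^\star(k,\varepsilon,\eta)\ge c_\alpha\Big(\frac k{\varepsilon^2}+\frac{\eta^2k^2}{\varepsilon^2\ln^8(k/\varepsilon)}\Big).$$

*This holds even if the oracle never rejects a match and has a uniform false-match rate that is disclosed to the procedure.*

*Proof.* We prove the two terms separately. In both constructions, $\hat{\mathcal R}$ consists of one true entity, of the least size for which $|\hat{\mathcal R}|\ge N/k$. The scores are the indicators of $\hat{\mathcal R}$. For the values of $n$ below, this entity has more than $x$ and at most $n/2$ records, and $|\hat{\mathcal R}|\le2N/k$. If there are $H$ further matches, then

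$$F_\alpha=\big(1+(1-\alpha)H/|\hat{\mathcal R}|\big)^{-1}.\tag{5}$$

*The noise term.* Assume $\eta>0$, and let every non-match have error probability $\eta$. Put

$$s=x+1,\qquad h=\Big\lfloor\frac{(1-\alpha)k}{256\varepsilon}\Big\rfloor,\qquad n=4hs,$$

and choose $\varepsilon_\alpha$ small enough that $h\ge k$. Reserve $n/2$ records outside the predicted entity. In experiment $j$, for $0\le j\le h$, hide $j$ disjoint, uniformly random entities of size $s$ among them. All remaining records are singletons. Every such instance is admissible.

Experiment 0 has $F_\alpha=1$. Experiment $h$ has $H=n(s-1)/8\ge4\varepsilon|\hat{\mathcal R}|/(1-\alpha)$, so $F_\alpha<1-2\varepsilon$. A successful procedure must therefore separate the two by total variation at least $1/2$.

To compare experiments $j$ and $j+1$, condition on the first $j$ hidden entities. There remain $\nu\in[n/4,n/2]$ reserved records. All labels not internal to them can be simulated, so Theorem 2 applies with $\rho=s/\nu\le1/h$. If

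$$Q\le\frac{\eta^2h^2}{(60000\,s^3\ln n)^2},$$

then consecutive experiments differ by at most $1/(10h)$. The first and last differ by at most $1/10$, so the procedure fails.

*The noiseless term.* Take a perfect oracle and let $n\to\infty$. Independently give each record outside the predicted entity a uniform colour among $K=\lceil k\rceil$ colours, and a Bernoulli($\beta$) bit. Records with bit 1 are grouped by colour, and the others are singletons.

These instances are admissible with probability tending to one. By (5), $F_\alpha\to(1+\kappa\beta^2)^{-1}$ in probability, where $(1-\alpha)/16\le\kappa\le1$. The choices $\beta=1/2$ and $\beta=1/2+\gamma$ thus give limits $3\varepsilon$ apart, for some $\gamma=O_\alpha(\varepsilon)$.

Reveal a record's bit only when it first appears in a query between equal colours. Given the colours, the revealed bits determine the answers. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $O(\gamma^2)$ times the expected number of revealed bits.

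At most $4Q/K$ records appear in more than $K/2$ queries. Now consider an unrevealed record at one of its first $K/2$ queries. Condition on all bits, all other colours, and the past queries with their colour equalities. Its colour is uniform over at least $K/2$ possibilities, so it is revealed with probability at most $2/K$. Hence at most $8Q/K$ bits are revealed in expectation. Pinsker's inequality gives $Q=\Omega_\alpha(k/\varepsilon^2)$. ∎

### 6.3 The square-root threshold

Theorems 1 and 3 together yield the main result.

**Theorem 4.** *For fixed $\alpha<1$ and $\varepsilon\le\varepsilon_\alpha$, uniformly in $k$ and $\eta$,*

$$Q^\star(k,\varepsilon,\eta)=\tilde\Theta\Big(\frac{k+\eta^2k^2}{\varepsilon^2}\Big).$$

*In particular, the noiseless rate $\tilde O(k/\varepsilon^2)$ is attainable if and only if $\eta=\tilde O(k^{-1/2})$. At constant noise, the cost is quadratic in the class imbalance.*

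**Remark 2.** This is a minimax statement about labels. The hard instances for the noise term have $n=\Theta_\alpha((k/\varepsilon)\ln(k/\varepsilon))$ records, and their scores say nothing about the missed matches. We do not claim the same lower bound separately for every larger $n$. We have not optimised constants, logarithms or running time; Section 4.1 uses exhaustive search.

## 7 Related work

**Efficient evaluation.** Importance sampling for F-measures was introduced in [3] and made adaptive in [1]. A central limit theorem and asymptotic optimality followed in [2]. All three target a measure defined by the oracle's labels. Binette et al. [4] evaluate ER by sampling records and fully resolving their entities, and finite-sample recall audits are studied in [5]. Yu and Liu [10] estimate cluster entropy from noisy pairwise judgements through a known channel.

**Clustering with a faulty oracle.** The persistent-noise model is that of Mazumdar and Saha [6]; see also [7, 9] and, for semi-random noise, [8]. That literature recovers the clusters, at a cost growing with $n$. Extracting a dense seed and extending it by majority vote, as in Probe, comes from [6]. Restricting attention to the neighbours of a guessed vertex is a classical planted-clique device [11], and sampling a random scale resembles [13]. To our knowledge, neither the rate in Theorem 4 nor its threshold was previously known.

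**Adaptive queries to random graphs.** Rácz and Schiffer [14] bound the advantage against a planted clique by $Q\rho^2$. Summed over our hidden entities, this gives only $\Omega(k/\varepsilon)$ labels. Query thresholds for detecting planted subgraphs are developed further in [15, 16]. Theorem 2 instead keeps the advantage below $\rho$, even when a hidden pair is queried with much larger probability.

Adding cliques one at a time appears in [17]. Tracking candidate cliques through matchings in the query graph is due to [18, 19], for the problem of finding naturally occurring cliques; see [20] for recent sharp results. The induction in Lemma 5 is in the spirit of Kim–Vu concentration [21]. The colour argument for the noiseless term is of a standard type (compare [22]).

## 8 Conclusions

We have determined, up to logarithmic factors, the label complexity of estimating an ER system's true F-measure from persistently noisy labels. When most matches lie in entities of at least logarithmic size, transitivity absorbs false-match rates up to the inverse square root of the class imbalance. Above that rate, every procedure pays quadratically. Sharpening the logarithms and making ANCHOR practical remain open.

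## Appendix: Proof of Lemma 6

We use the notation of Section 6.1. Neighbours and degrees refer to the query graph $G_t$. The cohorts defined below number at most $\nu^{3s}$, and we work on the event of Lemma 5 for them.

**Greedy edges.** For each $S$, accept a queried edge within $S$ if it is disjoint from the edges already accepted. Let $\sigma_j$ be the time of the $j$-th accepted edge, or $Q+1$ if there is none. Let $C_j$ be the vertices of the first $j$ accepted edges. Set $\sigma_0=1$ and $C_0=\emptyset$. These times are predictable, and $C_j$ meets every edge of $G_t[S]$ when $t<\sigma_{j+1}$.

We use one edge count repeatedly. Let $B$ have size $b$ and be disjoint from a set $C$. Suppose $A'$ adds to $B$ exactly $a\ge1$ vertices of $C$ and $l$ other vertices. Then the edges within $A'$ that meet $C$ number at most

$$ab+\binom a2+al=b+(a-1)\Big(b+\frac a2\Big)+al.\tag{6}$$

**The cost of greedy edges.** Let $\mathcal S_j(B)$ contain the sets $S\supseteq B$ with $\sigma_j\le Q$ and $B\cap C_j=\emptyset$. Put

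$$I_j(B)=\sum_{\mathcal S_j(B)}\pi(S)w_{\sigma_j-1}(S),\qquad O_j(B)=\sum_{\mathcal S_j(B)}\pi(S)w_{\sigma_{j+1}-1}(S).$$

We claim that, for $b=|B|\ge1$ and $b+2j\le V$,

$$O_j(B)\le\rho^b\big[(2\theta)^{2j}+2\Lambda\rho\eta^{-b}\big],\tag{7}$$

$$2I_j(B)\le\rho^b\big[(2\theta)^{2j}+\Lambda\rho\eta^{-b}\big]\qquad(j\ge1).\tag{8}$$

For $j=0$, all weights in (7) equal 1. For $j\ge1$, splitting according to the $j$-th accepted edge gives

$$I_j(B)\le\sum_{t:\,e_t\cap B=\emptyset}O_{j-1}(B\cup e_t).$$

Induction, $Q\rho^2\le\theta^2$ and $4\theta^2\eta^{-2}\le1$ now give (8).

Next, $I_j(B)$ and $O_j(B)$ are the In and Out of a cohort with root $B$, entry $\sigma_j$ and exit $\sigma_{j+1}$. Indeed, $B$ spans no edge before $\sigma_{j+1}$, so $w=w^B$. Active sets are $(B,b)$-sparse by (6) with $C=C_j$, because $a\le2j\le L$ and $b+a/2\le b+j\le L$. Thus (3) and (8) give (7).

**Even $V$.** Write $V=2m+2$ and set $\tau=\sigma_{m+1}$. By (7),

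$$D\le\sum_tO_m(e_t)\le(2\theta)^V+2\Lambda\delta^2\rho\le0.07\rho.$$

**Odd $V$.** Write $V=2m+1$, so that $L=2m$. Call a vertex *heavy* once its degree in the whole graph $G_t$ exceeds $\theta/\rho$. Let $\tau$ be the first $t\ge\sigma_m$ at which $S\setminus C_m$ contains

- (a) a heavy vertex, or
- (b) a vertex with two neighbours in $S\setminus C_{m-1}$.

If this never happens, set $\tau=Q+1$. For $\sigma_{m-1}\le t<\tau$, the graph $G_t[S\setminus C_{m-1}]$ is a forest, since at most two of its vertices have degree greater than one. In both cases below we apply (6) with $C=C_{m-1}$, so $a\le L-2$.

*Sets discarded by (a).* For each vertex $v$, let the sets in $\mathcal S_m(\{v\})$ enter at $\sigma_m$ and exit at $\tau$, with root $\{v\}$. The forest contributes at most $l$ edges beyond (6). Since $1+a/2\le L$ and $a+1\le L$, active sets are $(\{v\},1)$-sparse. When $a=0$, this follows from $l\le1+L(l-1)$.

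By (3) and (8),

$$\mathrm{Out}\le\rho\big[(2\theta)^{2m}+2\Lambda\rho/\eta\big].$$

At most $2Q\rho/\theta\le2\theta/\rho$ vertices ever become heavy. The mass discarded by (a) is therefore at most

$$(2\theta)^V+4\Lambda\delta\rho.\tag{9}$$

*Sets discarded by (b) alone.* At time $\tau$, such a set has a non-heavy vertex $o\notin C_m$ with exactly two neighbours $u,v$ in $S\setminus C_{m-1}$, where $e_\tau=\{o,v\}$.

For each ordered triple $(o,u,v)$, put $B=\{o,u,v\}$ and form a cohort with root $B$. Sets in $\mathcal S_{m-1}(B)$ enter at $\sigma_{m-1}$. They exit at $\tau$, or earlier if $o$ acquires a neighbour in $S\setminus(C_{m-1}\cup B)$. A set discarded through this triple exits exactly at $\tau$.

For an active set, the forest edges within $A'$ but not within $B$ avoid $o$. There are at most $l+1$ of them, and none if $l=0$. Let $f=\min\{3,L\}$. If $a=0$, then $l+1\le f+L(l-1)$. If $a\ge1$, then $m\ge2$ and $f=3$, and the total is at most

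$$3+(a-1)(3+a/2)+(a+2)l\le3+L(a+l-1).$$

Thus active sets are $(B,f)$-sparse. By (3) and (8), or by $I_0(B)\le\rho^3$ when $m=1$,

$$\mathrm{Out}\le2\rho^3\big[(2\theta)^{2m-2}+\Lambda\rho\eta^{-f}\big]\le4\rho^3,\tag{10}$$

where the last step uses (2).

We must restore the labels within $B$. In terms of the complete label array, they contribute a factor of at most $(y_{ou}/\eta)(1+y_{uv}/\eta)$.

Let $P_o$ contain the first $\lfloor\theta/\rho\rfloor$ query partners of $o$, or all of them if there are fewer. Let $P_o^+\subseteq P_o$ contain those with label 1. Then $u,v\in P_o$, and $\sum_o|P_o|\le2Q$. By (1), both of the following hold except with probability $\nu e^{-\Lambda}+\sum_{i\ge1}(2\nu)^ie^{-\Lambda i/2}$:

- For every $o$, we have $|P_o^+|\le2\eta\theta/\rho+\Lambda$. Here we use that successive labels queried at $o$ are independent Bernoulli($\eta$).
- For all vertex sets $U\subseteq W$, at most $4\eta|U||W|+\Lambda|W|$ ordered pairs in $U\times W$ have label 1. Here we apply (1) to unordered pairs with $z=\Lambda|W|/2$.

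The sum $\Sigma$ of the restoring factors over the relevant triples therefore satisfies

$$\Sigma\le\sum_o|P_o|\Big(\frac{5|P_o^+|}\eta+\frac\Lambda{\eta^2}\Big)\le2Q\Big(\frac{10\theta}\rho+\frac{6\Lambda}{\eta^2}\Big).$$

Hence $\rho^3\Sigma\le20\theta^3+12\Lambda\delta^2\rho$. Use the first bound in (10) for the first term, and the second bound for the second. The mass discarded by (b) alone is at most

$$5(2\theta)^V+40\Lambda\delta^3\rho+48\Lambda\delta^2\rho.$$

Adding (9) gives $D\le6(2\theta)^V+5\Lambda\delta\rho\le0.07\rho$. The exceptional probabilities, including that of Lemma 5, sum to less than $\rho/200$. This proves (ii).

**Sparsity before discarding.** Suppose $t<\tau(S)$ and $e_t\subseteq S$. If $L=2$, then $G_t[S]$ is a forest containing $e_t$. Adding $i$ vertices to $e_t$ adds at most $i$ edges, so (i) holds.

If $L\ge3$, let $C$ contain the vertices of those of the first $m$ accepted edges that have appeared by time $t$. For either parity of $V$, we have $|C|\le L$, and every vertex of $S\setminus C$ has degree at most $L$ in $G_t[S]$. Adding $a$ vertices of $C$ to $e_t$ adds at most $2a+\binom a2\le La$ edges. Each further vertex outside $C$ adds at most $L$. Hence $S$ is $(e_t,L)$-sparse, which proves (i). ∎
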